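# Norm Capture in LLM-Assisted Language Use: A Square Law for Strategic Conformity under Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is retrained on its users' writing, an author who resists its suggestions also moves the norm that everyone else follows. Thejaswi, Kulshreshta and Oettershagen showed that authors over-conform to a *fixed* model and left the game with retraining open. We study that game with their quadratic long-run payoffs, for any strongly connected feedback network and at least three authors whose preferred styles are in convex position.

Our main result describes every pure equilibrium as the reward for legibility grows. Influence is then governed by an author's *voice*, which is proportional to the **square** of their weight in the training data. If the largest voice is at least the sum of the others, every author's style converges to the preferred style of one author. Otherwise the norm is an explicit compromise, all authors conform *less* than is socially optimal, and the price of monoculture tends to zero. Diversity decays with exponents $1$, $4/3$ and $2$ below, at and above the threshold.

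For a shared model and equally motivated authors who do not value distinctiveness, we prove a version of this law that is uniform in the population size $n$. A training share of order $n^{-1/2}$ can then suffice to capture the norm. For a shared model with equal weights and identical payoff parameters, we find the exact point at which over-conformity reverses in the symmetric equilibrium.

**Keywords:** Linguistic monoculture, Recursive training, Price of monoculture, Social power

## 1 Introduction

Retraining a large language model (LLM) on assisted text changes the incentives of the people who write that text. An author who keeps their own style pays for being harder to read. They also pull the model, and through it other authors, toward that style.

Thejaswi, Kulshreshta and Oettershagen [1] introduced a framework in which authors choose how strongly to conform to a model. For a fixed model and orthogonal author signatures, they prove that everyone conforms at least as much as a planner would wish. The *price of monoculture*, the ratio of optimal to equilibrium diversity, is therefore at least one. They observe that retraining adds a second externality, and ask what the equilibria of this *two-externality game* are and whether norm shaping dampens or amplifies over-conformity [1, Remark A.5]. We take up that problem.

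> ***When authors anticipate that the model learns from them, how much do they conform, and whose style becomes the norm?***

Training weight turns out to count twice. It determines how far an author's resistance moves the model, and for that reason it also determines how much the author chooses to resist. As one author resists more, the others find resistance less effective and give way. Past a sharp threshold, this process hands the whole norm to one author.

Our contributions are as follows. They assume that no preferred style is a mixture of the others. All proofs are in the appendices.

1. **Equilibria on general feedback networks.** We reduce an author's choice to a quadratic problem governed by the escape probability of a random walk, and give sufficient conditions for a pure equilibrium to exist. If authors do not value distinctiveness, the equilibrium is unique and does not depend on the preferred styles (Section 3).

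2. **A square law and a capture threshold.** For heterogeneous authors with both externalities present, we determine the limiting norm, the order of diversity and the order of the price of monoculture as the legibility reward grows (Theorem 4.1). We identify the training weights that produce the planner's limiting norm. In a special case we also give bounds valid for all population sizes and reward levels (Section 4).

3. **Reversal of over-conformity.** For a shared model with equal weights and identical payoff parameters, we compute the symmetric equilibrium and its price of monoculture exactly, and give a mild condition for uniqueness. We also show that personalization has no effect on equilibrium styles if legibility is judged against the unpersonalized norm (Section 5).

**Related work.**

*Monoculture and recursive training.* The closest work is [1], which builds on algorithmic monoculture [2]. Its strategic results, including those for correlated signatures, keep the model fixed. Acemoglu et al. [3] study how the training weights of an AI aggregator redistribute influence among non-strategic learners. Hardt et al. [4] show that a small collective can steer a learner by modifying its data. In our game everyone is strategic, and the other authors' responses are part of what produces capture.

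*Opinion dynamics.* Our long-run styles are Friedkin–Johnsen steady states [5], and their random-walk representation is standard [6]. In DeGroot learning, influence equals eigenvector centrality [7]. Earlier games let agents choose an expressed opinion [8], a reported prejudice [9], an allocation of stubbornness that maximizes social power [10], or a self-confidence level that minimizes estimation error [11]. Abebe et al. [12] let a planner choose susceptibilities.

Our limiting equation resembles the fixed point $s_i(1-s_i)\propto\pi_i$ of the reflected-appraisal model of Jia et al. [13], where $\pi$ is centrality. There, autocracy emerges from interior initial conditions only on star networks. Here the equation comes from Nash behavior, centrality is squared, and capture occurs on an open set of networks.

*Contests and market power.* The shares of a shared norm have the form of a Tullock contest [14]. Internalizing one's effect on the norm is analogous to internalizing price impact [15]. One of our uniqueness arguments uses the scalability idea of Yates [16].

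## 2 A Framework for Strategic Conformity under Recursive Updates

There are $n\ge3$ authors. Author $i$ has a preferred style $r_i\in\Delta^{m-1}$ and chooses a conformity level $\lambda_i\in[0,1]$. We write $\sigma_i=1-\lambda_i$, and call $o_i=\sigma_i/\lambda_i$ the author's *resistance*. Norms are Euclidean.

### 2.1 Author–LLM feedback

Let $W$ be an irreducible row-stochastic matrix, where $W_{ij}$ is the weight of author $j$ in the data used to update author $i$'s model. For $\alpha_i\in(0,1]$ and $\beta\in[0,1)$, author and model distributions evolve as

$$
p_i^{t+1}=(1-\alpha_i)p_i^t+\alpha_i(\sigma_ir_i+\lambda_iq_i^t),\qquad
q_i^{t+1}=\beta q_i^t+(1-\beta)\sum_jW_{ij}p_j^{t+1}.
$$

The *shared model* of [1], with positive training weights $w$, is $W=\mathbf 1w^\top$. Their personalized mechanism with $\rho<1$ is $W=\rho I+(1-\rho)\mathbf 1w^\top$. General $W$ also covers several models trained on overlapping communities.

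Let $\pi$ be the stationary distribution of $W$. It equals $w$ in both examples. Let $C_{ij}$ be the commute time, that is, the expected time for the chain $W$ to go from $i$ to $j$ and back.

For $\sigma\neq0$, the dynamics converge (Appendix A) to the unique solution of

$$
a_i=\sigma_ir_i+\lambda_iq_i,\qquad q_i=\sum_jW_{ij}a_j. \tag{1}
$$

Consider a walk that moves according to $W$ and, at each visit to $j$, stops with probability $\sigma_j$. Let $S_{ij}$ be the probability that the walk started at $i$ stops at $j$. Then $a_i=\sum_jS_{ij}r_j$, so $S_{ij}$ is the *influence* of $j$ on $i$. At $\sigma=0$ we set all $a_i$ and $q_i$ equal to a base distribution $q^0$, whose choice does not affect any result.

### 2.2 Payoffs and welfare

We use the payoffs of [1], with the endogenous norm in place of the fixed one:

$$
U_i=-\frac{b_i}{2}\|a_i-q_i\|^2-\frac{c_i}{2}\|a_i-r_i\|^2+\frac{\theta_i}{2(n-1)}\sum_{j\ne i}\|a_i-a_j\|^2. \tag{2}
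$$

Here $b_i>0$ weighs legibility, $c_i>0$ authenticity and $\theta_i\ge0$ distinctiveness. *Equilibrium* means pure Nash equilibrium in the conformity levels. A *social optimum* is a conformity profile that maximizes $\mathrm{SW}=\sum_iU_i$. Diversity and the price of monoculture are

$$
\widehat D=\frac1{2n(n-1)}\sum_{i\ne j}\|a_i-a_j\|^2,\qquad
\mathrm{PoM}=\frac{\widehat D^{\rm SO}}{\widehat D^{\rm NE}}.
$$

For a fixed model and orthogonal signatures $r_i-q^0$, [1, Theorem 4.2] gives $\mathrm{PoM}\ge1$ and the equilibrium

$$
\lambda_i^{\rm fix}=\frac{(b_i-\theta_i)_+}{(b_i-\theta_i)_++c_i}.
$$

**Definition 1.** The preferred styles are in *convex position* if

$$
\delta:=\min_i\operatorname{dist}\big(r_i,\operatorname{conv}\{r_j:j\ne i\}\big)>0 .
$$

We assume this throughout. It is weaker than orthogonality and allows any $n$ once $m\ge3$. We write

$$
R=\max_{i,j}\|r_i-r_j\|,\qquad \Gamma=R/\delta,\qquad K_i=\frac1{n-1}\sum_{j\ne i}(\pi_iC_{ij})^2 .
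$$

For a shared model with equal weights, $K_i=4$.

## 3 Equilibria of the Two-Externality Game

Let $E_i$ be the *escape probability*: the probability that the walk, having left $i$, stops before it returns to $i$. It depends only on $\sigma_{-i}$, and it is positive exactly when $\sigma_{-i}\ne0$. The complement $1-E_i$ is the part of the model's output that echoes author $i$'s own writing.

**Lemma 3.1.** *Fix $\sigma_{-i}\neq0$. There are numbers $\ell_{ij}\in[0,1]$ and points $g_i,g_{ij}\in\operatorname{conv}\{r_k:k\ne i\}$, all independent of $\sigma_i$, with the following property. If $v_i=r_i-g_i$ and $z_i=\sigma_i/(\sigma_i+\lambda_iE_i)$, then $S_{ii}=z_i$ and*

$$
a_i-q_i=E_iz_iv_i,\qquad r_i-a_i=(1-z_i)v_i,\qquad a_i-a_j=\ell_{ij}(g_i+z_iv_i-g_{ij}).
$$

The map $\sigma_i\mapsto z_i$ is an increasing bijection of $[0,1]$, and $U_i$ is quadratic in $z_i$.

**Theorem 3.2.**

1. *If every author satisfies $\theta_i\le c_i$ or $\theta_iK_i\le b_i$, then an equilibrium exists.*
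2. *If $\theta_i\Gamma<c_i$ and $\theta_i\Gamma K_i<b_i$, then every equilibrium has $0<\sigma_i<1$ and*
$$
\frac{c_i-\theta_i\Gamma}{b_i+\theta_i\Gamma K_i}\le o_iE_i\le\frac{c_i+\theta_i\Gamma}{b_i-\theta_i\Gamma K_i}.
$$
3. *If all $\theta_i=0$, the equilibrium is unique. It is the only positive solution of*
$$
o_iE_i=c_i/b_i\qquad(i\in[n]), \tag{3}
$$
*so it does not depend on the preferred styles. Moreover, $\lambda_i<\lambda_i^{\rm fix}$ for every $i$.*

With $\theta_i=0$, an author facing a fixed model chooses $o_i=c_i/b_i$. Retraining multiplies this resistance by $1/E_i$.

## 4 The Square Law and Capture of the Norm

### 4.1 Strong pressure to conform

Monoculture is a concern when legibility is heavily rewarded. We therefore put $b_i=\hat b_i/\varepsilon$ and let $\varepsilon\downarrow0$, keeping $W,r,\hat b,c,\theta$ fixed and arbitrary. We write $f\asymp g$ if $f/g$ stays between positive constants that depend only on these data.

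**Definition 2.** The *voice* of author $i$ is $\omega_i=\pi_i^2\,c_i/\hat b_i$. We label the authors so that $\omega_1$ is largest, and put $V=\sum_{j\ne1}\omega_j$.

**Theorem 4.1.** *For all small $\varepsilon$, equilibria and social optima exist. At every social optimum, $\widehat D\asymp\varepsilon^2$ and all styles tend to $\bar r=\sum_ic_ir_i/\sum_ic_i$. At every equilibrium, $\lambda_i<\lambda_i^{\rm fix}$ for all $i$. The following hold uniformly over equilibria and optima.*

1. ***Contested norm.** If $\omega_1<V$, there is a unique positive probability vector $s$ with*
$$
s_i(1-s_i)\ \propto\ \omega_i,
$$
*and $S_{ij}\to s_j$ for all $i,j$. Every author conforms strictly less than at the social optimum, and*
$$
\sigma_i\asymp\varepsilon^{1/2},\qquad \widehat D^{\rm NE}\asymp\varepsilon,\qquad \mathrm{PoM}\asymp\varepsilon .
$$

2. ***Critical case.** If $\omega_1=V$, then $S_{i1}\to1$ and $a_i\to r_1$ for all $i$. For $j\neq1$,*
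$$
\sigma_1\asymp\varepsilon^{1/3},\qquad\sigma_j\asymp\varepsilon^{2/3},\qquad \widehat D^{\rm NE}\asymp\varepsilon^{4/3},\qquad \mathrm{PoM}\asymp\varepsilon^{2/3}.
$$

3. ***Captured norm.** If $\omega_1>V$, then $S_{i1}\to1$ and $a_i\to r_1$ for all $i$. For $j\ne1$,*
$$
\pi_1o_1\to\frac{\omega_1-V}{\sum_{k\ne1}\omega_kC_{1k}},\qquad\sigma_j\asymp\varepsilon,\qquad \widehat D^{\rm NE}\asymp\varepsilon^{2},\qquad \mathrm{PoM}\asymp1 .
$$

The threshold and the limiting influences depend on the network only through $\pi$. They do not depend on the preferred styles or on the values $\theta_i$.

Under strong pressure, norm shaping thus always dampens conformity. In the contested regime it does so enough to reverse the fixed-model conclusion, because authors spend legibility pulling the model in opposing directions. In the captured regime one author keeps resisting however large the reward becomes, and the model moves to that author.

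If all $r_i$ have full support, Jensen–Shannon divergence is comparable to squared distance on their convex hull. The same orders then hold for the Jensen–Shannon diversity of [1].

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\gamma_i=c_i/\sum_jc_j$.*

1. *The gap $\mathrm{SW}^{\rm SO}-\mathrm{SW}^{\rm NE}$ has a positive limit. If $\omega_1\ge V$, the limit is $\frac12\|r_1-\bar r\|^2\sum_ic_i$.*
2. *We have $S_{ij}\to\gamma_j$ for all $i,j$ if and only if $\pi_i\propto\sqrt{\hat b_i(1-\gamma_i)}$. For these weights, all equilibrium styles tend to $\bar r$, and the ratio of equilibrium to optimal social cost $-\mathrm{SW}$ has a limit of at most $\min\{2,\,1/(1-\max_i\gamma_i)\}$.*

A price of monoculture below one therefore does not signal efficiency. The extra diversity is the by-product of a costly contest.

### 4.2 Bounds that are uniform in the population size

The square law is also visible without taking a limit. For a shared model, the norm is $q=\sum_i\varphi_ir_i$, with *shares* $\varphi_i=w_i\sigma_i/\sum_jw_j\sigma_j$.

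**Theorem 4.3.** *Consider a shared model with largest weight $w_1$. Suppose that $\theta_i=0$ and $c_i/b_i=\kappa$ for all $i$. For every $n$, $w$ and $\kappa>0$, the equilibrium satisfies*

$$
\frac{\Phi}{18}\le\max_i\varphi_i\le61\,\Phi,\qquad\text{where }\ \Phi=w_1+\frac{w_1^2}{\kappa+\sum_jw_j^2}.
$$

*If in addition $M:=w_1^2-\sum_{j\ne1}w_j^2>0$, then $1-\varphi_1\le\kappa w_1^2/M^2$.*

If these authors ignored their effect on the model, they would all choose the same $\sigma_i$, and $\varphi_i$ would equal $w_i$. Every share would then vanish exactly when $w_1\to0$, as in [7]. With strategic authors, one also needs $w_1^2=o(\kappa+\sum_jw_j^2)$.

## 5 The Price of Monoculture and Personalization

### 5.1 When over-conformity reverses

With identical payoff parameters, the two externalities can be compared at every reward level. The preferred styles need not be symmetric.

**Theorem 5.1.** *Consider a shared model with $w_i=1/n$ and common $b,c,\theta$. Put*

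$$
N=\frac n{n-1},\qquad h=(b-N^2\theta)_+,\qquad h_0=(b-2N\theta)_+ .
$$

1. *There is exactly one symmetric equilibrium. Its level $\sigma^{\rm NE}$ is the root in $(0,1]$ of*
$$
h(n-1)\sigma^2=c(1-\sigma)\big((n-1)\sigma+1\big). \tag{4}
$$
*If $\theta<(n-1)c$, there are no other equilibria.*
2. *The unique social optimum is the common level $\sigma^{\rm SO}=c/(c+h_0)$. At the symmetric equilibrium, $\mathrm{PoM}=(\sigma^{\rm SO}/\sigma^{\rm NE})^2$.*
3. *This ratio equals one if $b\le N^2\theta$, and exceeds one if $N^2\theta<b\le2N\theta$. If $b>2N\theta$, then $\mathrm{PoM}-1$ has the sign of*
$$
\theta c\,\frac{n(n-2)}{n-1}-h_0(h_0+c).
$$

For fixed $c$ and $\theta>0$, the reversal occurs at $b\sim\sqrt{n\theta c}$ as $n\to\infty$. Each author supplies only a fraction $1/n$ of the data, yet norm shaping already dominates at rewards of order $\sqrt n$.

### 5.2 Personalization with strategic authors

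At a fixed common conformity level, personalization multiplies diversity by $(1-\rho\lambda)^{-2}$ [1, Proposition 3.6]. Whether a gain survives strategic choice depends on how legibility is judged.

**Proposition 5.2.** *Replace $W$ by $\rho I+(1-\rho)W$, where $0\le\rho<1$.*

1. *Under payoffs (2), the new game is, after relabeling strategies, the original game with $b_i$ replaced by $(1-\rho)^2b_i$. The regime and limiting influences in Theorem 4.1 are unchanged.*
2. *If legibility is instead measured against the unpersonalized norm $\sum_jW_{ij}a_j$, then equilibrium styles and payoffs do not depend on $\rho$.*

In the second case, authors raise their conformity by exactly enough to undo personalization.

## 6 Quantitative Comparison and Illustrations

The first two examples use the setting of Theorem 4.3.

**One prolific source.** Let one author have weight $w_1$ and let the rest have equal weights. Then $M>0$ exactly when

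$$
w_1>\frac1{1+\sqrt{n-1}}.
$$

Among $10{,}001$ authors, one percent of the training data is enough to capture the norm as $\kappa\to0$.

The effect is already large at moderate pressure. Fix $w_1$ and $\kappa$, and let $n\to\infty$. Equation (3) gives $o_j\to\kappa$ for $j\ne1$, and then $\sigma_1\to(w_1+\kappa)/(1+\kappa)$. Hence

$$
\varphi_1\to\frac{w_1(w_1+\kappa)}{w_1^2+\kappa}.
$$

At $\kappa=0.01$, a source with 10% of the data determines 55% of the norm.

**Zipf weights.** Let $w_i\propto1/i$. Since $\sum_{j\ge2}j^{-2}<0.645$, we have $M>0.355\,w_1^2$ for every $n$. Thus $1-\varphi_1\le8\kappa(1+\ln n)^2$, although $w_1\to0$.

**Reversal.** For $n=100$ and $c=\theta=1$, Theorem 5.1 places the reversal at $b\approx11.5$. The closed forms give the following prices of monoculture.

| $b$ | Fixed model [1, Corollary 4.3] | Retrained model |
|---|---|---|
| 5 | 1.56 | 1.45 |
| 50 | 1.04 | 0.56 |
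| 200 | 1.01 | 0.25 |

## 7 Conclusions, Limitations and Future Work

Retraining changes the nature of the inefficiency identified in [1]. Under strong pressure to conform, authors either resist too much in a contest over the norm, or one of them captures it. Squared training weights decide which outcome occurs, and the personalization of Section 5.2 does not move the threshold.

**Limitations and future work.**

*Intermediate pressure.* For heterogeneous authors with $\theta_i>0$ and moderate $b_i$, we prove existence and bounds only under the conditions of Theorem 3.2. We make no general claim there about uniqueness or about the direction of the norm-shaping effect. Theorem 4.1 describes all pure equilibria but does not show that there is only one.

*Payoffs and timing.* As in [1], payoffs are quadratic, conformity is chosen once, and only the long run counts. Discounting, revisable choices and a fixed corpus mixed into training are not covered.

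*Empirical validation.* Linear averaging is an abstraction of training. In experiments with non-strategic model suppliers, Liu and Han [17] found that a dominant supplier slowed drift more than it steered it. Testing the square law would require measuring both the pull of a source on a model and the source's response to that pull.

## A Omitted Proofs from Sections 2 and 3

**Convergence.** Let $\sigma\neq0$ and substitute the author update into the model update. The linear part of the resulting affine map is substochastic on the $2n$ states $p_i,q_i$.

Row $p_i$ either has sum below one or leads to $q_i$. Row $q_i$ has sum below one if $W_{ij}\sigma_j>0$ for some $j$. Otherwise it leads to every $q_j$ with $W_{ij}>0$. By irreducibility, every state leads to a row with sum below one. The spectral radius is therefore less than one, and the dynamics converge to their unique fixed point, which is (1).

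**Proof of Lemma 3.1.** For $j\ne i$, let $\ell_{ij}$ be the probability that the walk started at $j$ stops before reaching $i$. Let $g_{ij}$ be the mean preferred style at the stopping point, conditional on this event. If $\ell_{ij}=0$, take any point of the required hull. Then $E_i=\sum_{j\neq i}W_{ij}\ell_{ij}$, and we put $g_i=E_i^{-1}\sum_{j\ne i}W_{ij}\ell_{ij}g_{ij}$. The strong Markov property gives

$$
a_j=(1-\ell_{ij})a_i+\ell_{ij}g_{ij},\qquad q_i=(1-E_i)a_i+E_ig_i .
$$

Substitution into (1) yields $a_i=g_i+z_iv_i$, and the three identities follow. Finally, $S_{ii}=\sigma_i+\lambda_i(1-E_i)S_{ii}$, so $S_{ii}=z_i$. ∎

We use two facts about irreducible finite chains, neither of which needs reversibility [18]. An excursion from $i$ makes $\pi_j/\pi_i$ visits to $j\neq i$ on average. It visits $j$ at least once with probability $1/(\pi_iC_{ij})$.

When the resistances are finite, put $x_j=\pi_jo_j$ and regard $F_i=\pi_iE_i$ as a function of $x_{-i}$.

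**Lemma A.1.**

1. *At every profile, $\ell_{ij}\le\pi_iC_{ij}E_i$.*
2. *$F_i$ is smooth and nondecreasing on $[0,\infty)^{n-1}$, and $F_i\le\min\{1,\sum_{j\ne i}x_j\}$.*
3. *If $x_k$ is the only nonzero coordinate of $x_{-i}$, then $F_i=x_k/(1+C_{ik}x_k)$. In particular, $\partial_kF_i(0)=1$.*
4. *If $\nu>1$ and $x_{-i}\ne0$, then $F_i(\nu x_{-i})<\nu F_i(x_{-i})$.*

*Proof.* Sample an unstopped excursion from $i$ and attach an independent stopping coin to each of its visits to other authors. Then $E_i$ is the probability that some coin fires.

*Part 1.* Given that the excursion reaches $j$, a coin fires from that visit onward with probability $\ell_{ij}$. Hence $E_i\ge\ell_{ij}/(\pi_iC_{ij})$.

*Part 2.* Monotonicity is clear, and a union bound gives $E_i\le\sum_{j\ne i}\pi_j\sigma_j/\pi_i$. Smoothness follows from the linear system

$$
(1+o_j)\ell_{ij}-\sum_{k\ne i}W_{jk}\ell_{ik}=o_j\qquad(j\ne i),
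$$

whose matrix is invertible for all $o\ge0$ by irreducibility.

*Part 3.* Set $\sigma_i=0$, which does not affect $E_i$. The walk started at $i$ then visits $i$ an average of $1/E_i$ times, counting time zero. On average, $\pi_iC_{ik}$ of these visits occur before it reaches $k$. It then makes an average of $1/o_k$ excursions from $k$, each with $\pi_i/\pi_k$ expected visits to $i$. Thus $1/F_i=C_{ik}+1/x_k$.

*Part 4.* Multiply all resistances by $\nu$. Given the excursion, the probability that a coin fires is $1-\prod(1+\nu o_j)^{-1}$, with one factor for each visit. This is concave in $\nu$ and vanishes at $\nu=0$. It is strictly concave if the excursion visits some $j$ with $o_j>0$, which has positive probability. ∎

For $\sigma_{-i}\ne0$, Lemma 3.1 gives

$$
\frac{\partial U_i}{\partial z_i}=\|v_i\|^2\big[c_i(1-z_i)-b_iE_i^2z_i+\theta_i\psi_i\big],\qquad
\psi_i=\frac{\sum_{j\ne i}\ell_{ij}\langle a_i-a_j,v_i\rangle}{(n-1)\|v_i\|^2}. \tag{5}
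$$

We have $\delta\le\|v_i\|\le R$ and $\|a_i-a_j\|\le\ell_{ij}R$. Together with Lemma A.1(1), this gives

$$
|\psi_i|\le\min\Big\{\Gamma,\ \ \Gamma K_iE_i^2,\ \ \delta^{-1}\max_j\|a_i-a_j\|\Big\}. \tag{6}
$$

**Lemma A.2.** *At every equilibrium, $\sigma_{-i}\neq0$ for all $i$. If also $\theta_i|\psi_i|<\min\{c_i,b_iE_i^2\}$, then $0<\sigma_i<1$ and*

$$
o_iE_i=\frac{c_i+\theta_i\psi_i}{b_i-\theta_i\psi_i/E_i^2}. \tag{7}
$$

*Proof.* At $\sigma=0$, an author with $r_i\ne q^0$ has negative payoff. Any $\sigma_i>0$ makes all styles equal to $r_i$ and gives that author payoff zero. If only $\sigma_k$ is positive, then all styles equal $r_k$. Each $i\ne k$ then has $z_i=\psi_i=0$, so (5) is positive. Neither profile is an equilibrium.

Under the additional condition, (5) is positive if $z_i=0$ and negative if $z_i=1$. Hence $z_i$ is interior, and

$$
(c_i+\theta_i\psi_i)(1-z_i)=(b_iE_i^2-\theta_i\psi_i)z_i .
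$$

Now use $z_i/(1-z_i)=o_i/E_i$. ∎

**Proof of Theorem 3.2.**

*Part 1.* For $\sigma_{-i}\ne0$,

$$
\frac{\partial^2U_i}{\partial z_i^2}=-\|v_i\|^2\Big[c_i+b_iE_i^2-\frac{\theta_i}{n-1}\sum_{j\ne i}\ell_{ij}^2\Big].
$$

The subtracted term is at most $\theta_i\min\{1,K_iE_i^2\}$, so either hypothesis gives strict concavity. The best response is therefore unique. It is continuous in $\sigma_{-i}\neq0$, because $U_i$ is continuous away from $\sigma=0$.

At a best response with $z_i<1$, the derivative (5) is nonpositive. By (6), every best response therefore satisfies

$$
c_i(1-z_i)\le(b_i+\theta_i\Gamma K_i)E_i^2 .
$$

As $\sigma_{-i}\to0$ we have $E_i\to0$, and so $\lambda_i=(1-z_i)/(1-z_i+z_iE_i)\to0$. The best response thus extends continuously to $\sigma_{-i}=0$ with value $\sigma_i=1$. This value is a true best response there, since it earns zero and no choice earns more. Brouwer's theorem on $[0,1]^n$ gives an equilibrium.

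*Part 2.* Combine (6) and Lemma A.2.

*Part 3.* By Parts 1 and 2, an equilibrium exists and every equilibrium solves (3). Suppose $o\ne o'$ are positive solutions, and let $\nu=\max_j\max\{o_j/o_j',\,o_j'/o_j\}>1$. After exchanging the two solutions if necessary, $o_i=\nu o_i'$ for some $i$. Since $o'\le\nu o$, Lemma A.1 gives

$$
E_i(o')\le E_i(\nu o)<\nu E_i(o).
$$

Hence $o_i'E_i(o')<o_iE_i(o)$, a contradiction.

Finally, $E_i<1$ because all $\sigma_j<1$. Therefore $o_i>c_i/b_i$, which means $\lambda_i<\lambda_i^{\rm fix}$. ∎

## B Omitted Proofs from Section 4

At any profile, let $\mu=\max_i\|a_i-q_i\|$. The kernel of $I-W$ consists of the constant vectors, so

$$
\max_{i,j}\|a_i-a_j\|\asymp\mu,\qquad\widehat D\asymp\mu^2. \tag{8}
$$

**Proof of Theorem 4.1.** Equilibria exist for small $\varepsilon$ by Theorem 3.2(1).

**Step 1: the equilibrium equations.** At an equilibrium, author $i$ can secure at least $-c_iR^2/2$ by choosing $\sigma_i=0$. The distinctiveness payoff is at most $\theta_iR^2/2$. Hence $b_i\|a_i-q_i\|^2\le(c_i+\theta_i)R^2$, and $\mu=O(\sqrt\varepsilon)$.

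By (6) and (8), $\psi_i=O(\sqrt\varepsilon)$ and $\psi_i/E_i^2=O(1)$. Lemma A.2 therefore applies to every author for small $\varepsilon$. Multiplying (7) by $\pi_i^2$ gives

$$
x_iF_i=\varepsilon\,\omega_i\big(1+O(\sqrt\varepsilon)\big). \tag{9}
$$

**Step 2: orders of magnitude.** Let $x=x_k$ be the largest coordinate, and put $Y=\sum_{j\ne k}x_j$. Lemma A.1(2,3) gives

$$
F_i\asymp\min\{1,\max_{j\ne i}x_j\}.
$$

Since $F_k=O(x)$, equation (9) gives $\sqrt\varepsilon=O(x)$. For $j\ne k$ it then gives $x_j\asymp\varepsilon/\min\{1,x\}=O(\sqrt\varepsilon)$. Thus $F_k\asymp\varepsilon/\min\{1,x\}$, and (9) for author $k$ shows that $x\asymp\min\{1,x\}$. In summary,

$$
\sqrt\varepsilon=O(x),\qquad x=O(1),\qquad x_j\asymp Y\asymp\varepsilon/x\quad(j\ne k). \tag{10}
$$

For every $i$ we now have $x_i+F_i\asymp x$. Since $z_i=x_i/(x_i+F_i)$, Lemma 3.1 and (9) give $\|a_i-q_i\|\asymp E_iz_i\asymp\varepsilon/x$.

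For $i\ne j$, the strong Markov property gives $S_{ij}=(1-\ell_{ji})z_j$, and $\ell_{ji}=O(E_j)$ by Lemma A.1(1). Therefore

$$
\widehat D^{\rm NE}\asymp(\varepsilon/x)^2,\qquad S_{ij}=\frac{x_j}{x_j+F_j}+O(\sqrt\varepsilon)\quad\text{for all }i,j. \tag{11}
$$

All resistances are bounded, so each $E_i$ is bounded away from one. By (9), $o_i=(1+o(1))\,c_i/(b_iE_i)$. This exceeds $c_i/(b_i-\theta_i)$ for small $\varepsilon$, which proves $\lambda_i<\lambda_i^{\rm fix}$.

**Step 3: the threshold.** Take any sequence of equilibria with $\varepsilon\to0$. Pass to a subsequence on which $k$ is constant, $x\to x_\infty$, and $x/\sqrt\varepsilon$ is either bounded or tends to infinity.

*Case A: $x/\sqrt\varepsilon$ is bounded.* By (10), along a further subsequence $x_i/\sqrt\varepsilon\to\xi_i>0$ for every $i$. Lemma A.1(2,3) gives $F_i=(1+o(1))\sum_{j\ne i}x_j$. Thus (9) becomes

$$
\xi_i\sum_{j\ne i}\xi_j=\omega_i\qquad(i\in[n]). \tag{12}
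$$

Since $n\ge3$, this implies

$$
V-\omega_1=2\sum_{1<j<l}\xi_j\xi_l>0. \tag{13}
$$

System (12) has at most one positive solution. Indeed, let $(u_i\xi_i)_i$ be another. Then $\sum_{j\ne i}\xi_i\xi_j(u_iu_j-1)=0$ for every $i$. Multiplying by $\log u_i$ and summing gives

$$
\sum_{i<j}\xi_i\xi_j(u_iu_j-1)\log(u_iu_j)=0 .
$$

All terms are nonnegative, so $u_iu_j=1$ for every pair. As $n\ge3$, every $u_i$ equals one.

By (11), $S_{ij}\to s_j:=\xi_j/\sum_l\xi_l$, and $s_i(1-s_i)\propto\omega_i$. Any positive probability vector with this property can be rescaled to solve (12), so $s$ is unique.

*Case B: $x/\sqrt\varepsilon\to\infty$.* By (10), $Y=o(x)$ and $Y\to0$. Lemma A.1(2,3) gives

$$
F_k=Y+O(Y^2),\qquad F_j=\frac{x}{1+C_{jk}x}+O(Y)\quad(j\ne k).
$$

Equation (9) therefore gives $xY/\varepsilon\to\omega_k$ and $xx_j/\varepsilon\to\omega_j(1+C_{jk}x_\infty)$. Summing over $j\ne k$ yields

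$$
\omega_k=\sum_{j\ne k}\omega_j+x_\infty\sum_{j\ne k}\omega_jC_{jk}.
$$

Hence $k=1$, $\omega_1\ge V$, and $x_\infty=(\omega_1-V)/\sum_{j\ne1}\omega_jC_{1j}$. By (11), $S_{i1}\to1$.

Thus only Case A can occur when $\omega_1<V$, and only Case B can occur when $\omega_1\ge V$. The original sequence was arbitrary, so the limits are uniform over equilibria. Moreover, $x\asymp\sqrt\varepsilon$ if $\omega_1<V$, and $x\asymp1$ if $\omega_1>V$.

**Step 4: the critical case.** Let $\omega_1=V$. Then $x\to0$, $\sqrt\varepsilon=o(x)$ and $Y=o(x)$. When all coordinates lie in $[0,x]$, every partial derivative of $F_j$ is $1+O(x)$. Starting from Lemma A.1(3), we obtain

$$
F_j=x-C_{1j}x^2+(Y-x_j)+O(x^3+xY)\qquad(j\ne1).
$$

Define

$$
P=\sum_{j\ne1}x_j(Y-x_j),\qquad Q=x^2\sum_{j\ne1}C_{1j}x_j .
$$

By (10) and $n\ge3$, we have $P\asymp Y^2$ and $Q\asymp x^2Y\asymp\varepsilon x$. Using $F_1=Y+O(Y^2)$,

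$$
\sum_{j\ne1}x_jF_j-xF_1=P-Q+O(x^3Y+xY^2)=P-Q+o(P+Q).
$$

By (9) and $\omega_1=V$, the left side is $O(\varepsilon^{3/2})=o(Q)$. Hence $P\asymp Q$, so $Y\asymp x^2$ and $x\asymp\varepsilon^{1/3}$.

The orders of $\sigma_i$ and $\widehat D^{\rm NE}$ in all three regimes now follow from (10) and (11).

**Step 5: the planner.** Put $\mathrm{SW}_0=-\frac12\sum_ic_i\|r_i-\bar r\|^2$ and $\bar a=\sum_i\pi_ia_i$. By (8), $\|a_i-\bar a\|=O(\mu)$. There are therefore positive constants $A_1,A_2$ such that every profile satisfies

$$
\mathrm{SW}\le\mathrm{SW}_0-\tfrac12\|\bar a-\bar r\|^2\sum_ic_i+A_1\mu-A_2\mu^2/\varepsilon. \tag{14}
$$

For a lower bound, take $o_i=\eta c_i/\pi_i$, where $\eta=\varepsilon\min_i\pi_i/(2\hat b_i)$. Equation (1) becomes

$$
\pi_i(a_i-q_i)=\eta c_i(r_i-a_i).
$$

Hence $\mu=O(\varepsilon)$. All styles are then within $O(\varepsilon)$ of one another, so $\max_i\|r_i-a_i\|\ge R/3$ for small $\varepsilon$. It follows that $\mu\asymp\varepsilon$.

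Stationarity gives $\sum_i\pi_i(a_i-q_i)=0$. Using this and Jensen's inequality,

$$
\begin{aligned}
\sum_ic_i\big(\|r_i-\bar r\|^2-\|r_i-a_i\|^2\big)
&\ge2\sum_ic_i\langle r_i-a_i,a_i-\bar r\rangle
=\frac2\eta\sum_i\pi_i\langle a_i-q_i,a_i\rangle\\
&=\frac1\eta\sum_{i,j}\pi_iW_{ij}\|a_i-a_j\|^2
\ge\frac1\eta\sum_i\pi_i\|a_i-q_i\|^2 .
\end{aligned}
$$

Since $\pi_i/\eta\ge2b_i$, this profile has

$$
\mathrm{SW}-\mathrm{SW}_0\ge\tfrac12\sum_ib_i\|a_i-q_i\|^2\ge A_3\varepsilon
$$

for a constant $A_3>0$.

For fixed $\varepsilon$, we have $\mu\to0$ as $\sigma\to0$. By (14), all profiles in a neighborhood of $\sigma=0$ are worse than the one just constructed. Welfare is continuous elsewhere, so an optimum exists. At any optimum,

$$
A_3\varepsilon+A_2\mu^2/\varepsilon+\tfrac12\|\bar a-\bar r\|^2\sum_ic_i\le A_1\mu .
$$

This forces $\mu\asymp\varepsilon$ and $\bar a\to\bar r$. Thus all optimal styles tend to $\bar r$, $\mathrm{SW}^{\rm SO}\to\mathrm{SW}_0$, and $\widehat D^{\rm SO}\asymp\varepsilon^2$. The three orders of $\mathrm{PoM}$ follow.

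Finally, $a_i-q_i=\sigma_i(r_i-q_i)$, and $r_i\ne\bar r$ by convex position. Hence $\sigma_i^{\rm SO}=O(\varepsilon)$. In the contested regime this is smaller than $\sigma_i^{\rm NE}\asymp\sqrt\varepsilon$. ∎

**Proof of Corollary 4.2.**

*Part 1.* The distinctiveness payoffs vanish in the limit. If $\omega_1\ge V$, then $b_i\|a_i-q_i\|^2\asymp\varepsilon/x^2\to0$. Therefore $\mathrm{SW}^{\rm NE}\to-\frac12\sum_ic_i\|r_i-r_1\|^2$, which gives the stated gap.

If $\omega_1<V$, put $q^\infty=\sum_is_ir_i$. Equation (7) gives $b_iE_i^2z_i=(1+o(1))c_i(1-z_i)$. Lemma 3.1 and $z_i\to s_i$ then yield

$$
-U_i\to\frac{c_i\|r_i-q^\infty\|^2}{2(1-s_i)}. \tag{15}
$$

The sum of these limits strictly exceeds $\frac12\sum_ic_i\|r_i-q^\infty\|^2\ge-\mathrm{SW}_0$.

*Part 2.* The condition on $\pi$ is equivalent to $\omega_i\propto\gamma_i(1-\gamma_i)$. It is necessary by Theorem 4.1. Conversely, if it holds, a multiple of $\gamma$ solves (12). The norm is then contested by (13), and $s=\gamma$.

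Put $e_i=r_i-\bar r$ and $J=\sum_i\gamma_i\|e_i\|^2$. By (15), the cost ratio tends to

$$
\frac1J\sum_i\frac{\gamma_i\|e_i\|^2}{1-\gamma_i}=1+\sum_i\gamma_i\frac{\gamma_i\|e_i\|^2}{(1-\gamma_i)J}.
$$

The left side is at most $1/(1-\max_i\gamma_i)$. Since $\sum_j\gamma_je_j=0$, Cauchy–Schwarz gives $\gamma_i^2\|e_i\|^2\le(1-\gamma_i)(J-\gamma_i\|e_i\|^2)$. Equivalently, $\gamma_i\|e_i\|^2\le(1-\gamma_i)J$, so the right side is at most $2$. ∎

**Proof of Theorem 4.3.** Write

$$
u_i=w_i\sigma_i,\quad d_i=w_i\lambda_i,\quad A=\sum_iu_i,\quad H=\sum_iw_i^2,\quad\varphi=\max_i\varphi_i .
$$

After leaving $i$, each step of the walk stops at another author with probability $A-u_i$ and returns to $i$ with probability $w_i$. Thus $E_i=(A-u_i)/(A-u_i+w_i)$, and (3) takes the equivalent forms

$$
o_i=\kappa\Big(1+\frac{w_i}{A-u_i}\Big),\qquad
\varphi_i(1-\varphi_i)=\frac{\kappa\,d_i(A+d_i)}{A^2}. \tag{16}
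$$

*Upper bound.* Since $o_i\ge\kappa$, we have $A\ge\kappa/(1+\kappa)$ and $\kappa d_i/A\le w_i$. If $\kappa\ge1$, then $\varphi\le2w_1$. If $w_1>1/4$, then $\varphi\le4w_1$. We may therefore assume $\kappa<1$ and $w_1\le1/4$, so that $\kappa\le2A$.

Summing (16) gives $\kappa\|d\|^2\le A^2$. Hence $\sqrt H\le\|d\|+A\le2A/\sqrt\kappa$, and $\kappa(\kappa+H)\le8A^2$. If $\varphi\le1/2$, then (16) gives

$$
\varphi\le2w_1+\frac{16w_1^2}{\kappa+H}\le16\,\Phi .
$$

Otherwise $\varphi=\varphi_k>1/2$ for some $k$, and $A<2w_1\le1/2$. Also $\sum_i\varphi_i(1-\varphi_i)\le3\varphi_k(1-\varphi_k)$, so (16) gives

$$
A(1-A)+\|d\|^2\le3d_k(A+d_k)\le9w_1^2 .
$$

Thus $\kappa\le2A\le36w_1^2$ and $\sqrt H\le\|d\|+A\le5w_1$. It follows that $\Phi\ge1/61$.

*Lower bound.* Since $\Phi\le2$, we may assume $\varphi\le1/2$. Then $o_j\le\kappa(1+2w_1/A)\le2o_1$ for all $j$. Hence $\sigma_j\le2\sigma_1$, so $A\le2\sigma_1$ and $\varphi_1\ge w_1/2$. If $\kappa\ge1/3$, then $\Phi\le4w_1\le8\varphi$.

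Suppose $\kappa<1/3$. Then $\sigma_1\le1/2$, because $\sigma_1>1/2$ would give $A\ge2u_1>w_1$ and hence $o_1<3\kappa<1$. Thus $d_1\ge w_1/2$.

Summing (16) gives $A^2/2\le\kappa A+\kappa H$. With $\kappa A\le A^2/4+\kappa^2$, this yields $A^2\le4\kappa(\kappa+H)$. Therefore

$$
\varphi_1\ge\frac{\kappa d_1^2}{A^2}\ge\frac{w_1^2}{16(\kappa+H)},
$$

and $\Phi\le18\varphi$.

*Capture.* Put $A'=A-u_1$ and $H'=H-w_1^2$. For $j\ne1$, (16) gives $u_j\le w_jo_j\le\kappa(w_j+w_j^2/u_1)$. Hence

$$
A'\le\kappa(1-w_1+H'/u_1).
$$

For author 1, (16) gives $u_1A'=\kappa d_1(A'+w_1)\ge\kappa w_1(w_1-u_1)$. Combining the two inequalities yields $u_1\ge w_1^2-H'=M$. Finally,

$$
1-\varphi_1\le\frac{A'}{u_1}\le\kappa\Big(\frac1M+\frac{H'}{M^2}\Big)=\frac{\kappa w_1^2}{M^2}.\qquad∎
$$

## C Omitted Proofs from Section 5

**Proof of Theorem 5.1.**

**The symmetric equilibrium.** By Lemma A.2, the zero profile is not an equilibrium. Suppose all authors other than $i$ use the level $\sigma\in(0,1]$. Then

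$$
E_i=\frac{(n-1)\sigma}{(n-1)\sigma+1},\qquad \ell_{ij}=\sigma+(1-\sigma)E_i=NE_i .
$$

The point $g_i$ is the unweighted average of the $g_{ij}$, so the cross terms in the distinctiveness payoff cancel. Up to a term independent of $z_i$,

$$
U_i=-\tfrac12\|v_i\|^2\big[(b-N^2\theta)E_i^2z_i^2+c(1-z_i)^2\big].
$$

If $h=0$, the unique best response is $\sigma_i=1$. If $h>0$, it is determined by $o_iE_i=c/h$, and setting $\sigma_i=\sigma$ gives (4). The root is unique because $o_iE_i$ increases strictly from $0$ to $\infty$ along symmetric profiles.

**No other equilibria.** Let $\tau=\theta/(n-1)<c$ and $b'=b-n\tau$. At a nonzero profile with norm $q$, put

$$
T=\sum_j\sigma_j,\qquad e_j=r_j-q,\qquad \zeta=\sum_j\sigma_j^2e_j .
$$

Then $\sum_j\sigma_je_j=0$ and $\partial q/\partial\sigma_i=e_i/T$. Since $q$ is the average style,

$$
U_i=-\tfrac12(b'\sigma_i^2+c\lambda_i^2)\|e_i\|^2+\tfrac\tau2\sum_j\sigma_j^2\|e_j\|^2 .
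$$

Differentiation gives

$$
\frac{\partial U_i}{\partial\sigma_i}=\|e_i\|^2G(\sigma_i)-\frac\tau T\langle e_i,\zeta\rangle,
$$

where

$$
G(y)=c(1-y)\Big(1+\frac{1-y}T\Big)+\tau y-b'y\Big(1-\frac yT\Big).
$$

If $b'\le0$, then $G(\sigma_i)\ge0$, strictly so when $\sigma_i<1$. If $b'>0$ and $\sigma_k>\sigma_i$, then

$$
T\,\frac{G(\sigma_k)-G(\sigma_i)}{\sigma_k-\sigma_i}=-(b'+c-\tau)(T-\sigma_i-\sigma_k)+\tau(\sigma_i+\sigma_k)-2c<0. \tag{17}
$$

Let $y_0$ be the largest $\sigma_i$ with $G(\sigma_i)\ge0$, or zero if there is none. In both cases, $(\sigma_i-y_0)G(\sigma_i)\le0$ for every $i$.

Now suppose the profile is an equilibrium. The derivative $\partial U_i/\partial\sigma_i$ vanishes when $0<\sigma_i<1$ and is nonnegative when $\sigma_i=1$. Using $\sum_i\sigma_ie_i=0$, we get

$$
0\le\sum_i\sigma_i(\sigma_i-y_0)\frac{\partial U_i}{\partial\sigma_i}\le-\frac\tau T\|\zeta\|^2 .
$$

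Thus $\tau\zeta=0$, and $\partial U_i/\partial\sigma_i=\|e_i\|^2G(\sigma_i)$.

Convex position and $\sigma_{-i}\neq0$ give $e_i\ne0$. Since $G(0)>0$, every $\sigma_i$ is positive. Hence $G(\sigma_i)\ge0$, with equality whenever $\sigma_i<1$. If $b'\le0$, this forces all $\sigma_i=1$. If $b'>0$, any pair with $\sigma_i<\sigma_k$ would have $G(\sigma_k)<G(\sigma_i)=0$ by (17), which is impossible. The equilibrium is therefore symmetric.

**The social optimum.** Since $q$ is the average style,

$$
\mathrm{SW}=-\tfrac12(b-2N\theta)\sum_i\|a_i-q\|^2-\tfrac c2\sum_i\|a_i-r_i\|^2 .
$$

If $b\ge2N\theta$, this is a strictly concave function of $(a_1,\dots,a_n)$. Its unconstrained maximizer is $a_i=\bar r+\sigma^{\rm SO}(r_i-\bar r)$, which the common level $\sigma^{\rm SO}$ attains.

If $b<2N\theta$, note that $q$ minimizes $p\mapsto\sum_i\sigma_i\|r_i-p\|^2$. Therefore

$$
\sum_i\|a_i-q\|^2=\sum_i\sigma_i^2\|r_i-q\|^2\le\sum_i\sigma_i\|r_i-\bar r\|^2\le\sum_i\|r_i-\bar r\|^2 .
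$$

The styles $a_i=r_i$ thus maximize both terms of $\mathrm{SW}$, and they are the only maximizer of the second.

In either case the optimal styles determine the profile, because $r_i\ne\bar r$. At a common level $\sigma$, diversity is $\sigma^2$ times the diversity of the preferred styles. This proves Part 2.

**The comparison.** If $b\le2N\theta$, then $\sigma^{\rm SO}=1$, and $\sigma^{\rm NE}<1$ exactly when $h>0$.

Let $b>2N\theta$. The left side of (4) minus its right side is negative below $\sigma^{\rm NE}$ and positive above it. At $\sigma^{\rm SO}$, this difference equals

$$
\frac{c}{(c+h_0)^2}\big[(n-1)c(h-h_0)-h_0(h_0+c)\big].
$$

Substituting $h-h_0=\theta n(n-2)/(n-1)^2$ proves Part 3. ∎

**Proof of Proposition 5.2.** The map $\sigma_i\mapsto\sigma_i'=\sigma_i/(1-\rho\lambda_i)$ is an increasing bijection of $[0,1]$. With the personalized matrix, (1) is equivalent to

$$
a_i=\sigma_i'r_i+(1-\sigma_i')\sum_jW_{ij}a_j,\qquad a_i-q_i=(1-\rho)\Big(a_i-\sum_jW_{ij}a_j\Big).
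$$

The styles are therefore those of the original game at $\sigma'$. Under (2), the legibility term gains a factor $(1-\rho)^2$ and the other terms are unchanged. All voices are multiplied by the same factor, which proves Part 1. Under the alternative legibility term, all payoffs are unchanged, which proves Part 2. ∎
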